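# Safe Derivative-free Optimization with Lipschitz Constraints and Exact Evaluations: Tight Bounds in Terms of the Safe Distance

Claude

*Autonomous unpublished manuscript*

**Abstract—** A safe optimizer may evaluate only where earlier evaluations have proved that an unknown Lipschitz constraint holds. S-DOGS is designed for this task, but its analysis does not bound the number of evaluations. We determine the optimal worst-case order of that number in terms of the *safe distance*, the length of a path measured in local safe radii. The domain is the unit box in fixed dimension $n\ge2$, evaluations are exact, and each must lie within the safe radius of an earlier one. The true Lipschitz constant is at most $\lambda\in(0,1]$ times the supplied bound. A method that knew the problem could reach any point within safe distance $T$ in $O(T)$ evaluations. Without that knowledge, $\Theta(e^{(n-1)\lambda T})$ evaluations are necessary and sufficient to certify all such points as safe. For objectives with bounded first and second derivatives, $\Theta(e^{(n-1)\lambda T/2})$ are necessary and sufficient to come within a fixed small tolerance of their best value. The lower bounds hold for randomized methods, a known linear objective and a compact connected safe region. The upper bounds need no regularity of that region. They rest on a sharp volume comparison theorem for metrics $|dx|/d(x)$ with $d$ Lipschitz.

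## I. Introduction

When a controller is tuned on hardware, every experiment must be known to be harmless before it is run. A Lipschitz bound on the safety constraints makes this possible, because each evaluation certifies a ball of safe parameters. Good parameters may be only a few balls away from the initial guess, even when the whole safe region would take a very long time to map. This paper asks how many evaluations are needed to find them.

Sui et al. [2], [3] gave guarantees for SAFEOPT and STAGEOPT that depend on the size of the entire reachable set. Turchetta et al. [4] used optimistic estimates to direct safe exploration toward a goal. Zhao, Alimo, Beyhaghi and Bewley [1] introduced S-DOGS for exact evaluations. It expands the safe region on successively finer meshes, and is analyzed only in the limit. Without safety constraints, [5] and [6] characterize the cost of certified Lipschitz optimization by an instance-dependent integral. For a robot with a tactile sensor and a fixed clearance, Brown Kramer and Sabalka [7] showed that competing with a path of length $l$ costs order $l^n$.

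Here the clearance may vary over exponentially many scales. The appropriate path length is the integral of the reciprocal safe radius. It appears in motion planning [8] and generalizes the quasihyperbolic metric [9]. A path of safe length $T$ can reach scale $e^{-\lambda T}$, and a mesh at that scale has about $e^{n\lambda T}$ points. The following table summarizes our results for fixed $n\ge2$ and $\lambda$, in the model of Section III-A.

| Task | Methods that exhaust each mesh before refining | Best safe method |
|---|---|---|
| Certify all points within safe distance $T$ | $\Omega(e^{n\lambda T})$ | $\Theta(e^{(n-1)\lambda T})$ |
| Match their best value up to a fixed small tolerance | $\Omega(e^{n\lambda T/2})$ | $\Theta(e^{(n-1)\lambda T/2})$ |

For $\lambda<1$, we also show that certifying every point reachable in $k$ safe steps takes $\Theta((1-\lambda)^{-(n-1)k})$ evaluations.

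The general lower bounds hide a small gate in a flat wall, following the classical hidden-bump argument [12]. The main work is to prove that no other geometry is worse by more than a constant factor. A fractal wall, for example, has many more hiding places, although they take longer to reach.

The closest geometric result that we know is that of Zhang, Klén, Suomala and Vuorinen [10, Thm. 5.2]. They bound the quasihyperbolic volume of a ball of large radius $K$ by $Ce^{QK}$ when the boundary of the domain is compact and Ahlfors $Q$-regular, $0<Q<n$. Related dimension bounds follow from mean porosity [11]. Theorem 1 below gives the exponent $n-1$ for every domain, with the sharp constant at every radius. In particular, it improves the exponent of [10] whenever $Q>n-1$.

Section II recalls the safety rule of S-DOGS. Section III states the problem and gives an algorithm, which Section IV analyzes. Section V constructs the worst-case examples, and Section VI lists what remains open.

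## II. Review of the safe region of S-DOGS

The problem in [1] is to minimize $f$ over a box, subject to $\psi_i(x)\ge0$ for $1\le i\le m$. One evaluation returns $f$ and all the $\psi_i$ exactly. The user supplies a safe point $x_0$ and a common bound $\bar L$ on the Lipschitz constants of the $\psi_i$. We take the box to be $B=[0,1]^n$ and write $|\cdot|$ for the Euclidean norm.

*Definition 1:* The **safe radius** is $r(x)=\min_i\psi_i(x)/\bar L$. The **known safe region** of a set $S$ of evaluated points is
$$\Psi(S)=\{x\in B:\ |x-y|\le r(y)\text{ for some }y\in S\}.\tag{1}$$
Its points are called *certified*.

With one constraint, no larger set can be certified from the Lipschitz bound. Indeed, $\max_{y\in S}\{\psi(y)-\bar L|x-y|\}$ fits the data and is negative outside $\Psi(S)$.

*Definition 2:* The mesh of level $\ell\ge0$ is $M_\ell=B\cap2^{-\ell}\mathbb Z^n$.

On each mesh, S-DOGS first samples points that are predicted to enlarge the known safe region. It then minimizes a Delaunay-based surrogate in that region, and refines the mesh when a sample would be repeated.

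## III. Safe learning up to a horizon

### A. Problem Statement

Throughout, $n\ge2$, $r(x_0)>0$, and $r$ is $\lambda$-Lipschitz for some $\lambda\in(0,1]$. The value $\lambda=1$ is always valid, and smaller values describe a conservative $\bar L$. The objective is $C^2$, with $|\nabla f|\le1$ and $\|\nabla^2f\|\le H$. The letters $c,C$ denote positive constants that depend only on $n$ and $\lambda$ and may change from line to line.

*Definition 3:* A **safe method with budget $N$** evaluates $x_0$ and then at most $N$ further points, each certified by its predecessors. It returns a certified point $\hat x$. It may be randomized, and it need not use a mesh.

*Definition 4:* The **safe distance** is
$$\tau(x,y)=\inf_\gamma\int_\gamma\frac{|dz|}{r(z)},$$
where $\gamma$ ranges over rectifiable curves from $x$ to $y$ in $B\cap\{r>0\}$. For a horizon $T\ge1$, put
$$U_T=\{x:\tau(x_0,x)\le T\},\qquad \alpha=(n-1)\lambda,\qquad \Lambda=e^{\alpha T}.$$
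The **regret** of a point $x$ is $f(x)-\min_{U_T}f$.

As $T$ grows, $U_T$ exhausts the component of $\{r>0\}$ that contains $x_0$. To relate $T$ to evaluations, let $R_0=\{x_0\}$ and $R_{k+1}=\Psi(R_k)$. Then $R_k$ is the set that a safe method with full knowledge of the problem could reach in $k$ steps. Lemma 1 shows that
$$U_T\subset R_{\lceil T/\log2\rceil},\qquad\text{and, if }\lambda<1,\qquad R_k\subset U_{-k\log(1-\lambda)/\lambda}.\tag{2}$$

### B. Overview

As in [1], exploration comes before exploitation. Here, however, exploration advances by safe distance and uses many mesh levels at once.

A fixed relative error in the safe distance would change the exponent of our bound. We therefore sample more accurately at stages where the frontier is guaranteed to be small, so that the total error stays bounded.

When a positive regret is tolerated, we also discard points from which no unvisited part of the box can be reached within the horizon, even optimistically. This is the admissible-estimate idea of A* search [13], and is related to the optimism in [4].

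### C. Safe Region Exploration

If $r(x_0)\ge\sqrt n$, the whole box is certified at once and exploration is skipped. During exploration we may therefore assume that $r\le2\sqrt n$ on $B$.

*Definition 5:* Let $y$ be an evaluated point with $r(y)>0$, and let $p\ge100$ be an integer. Let $\ell(y,p)$ be the least level $\ell$ with $\sqrt n\,2^{-\ell}\le p^{-2}r(y)$. The **expansion** of $y$ is
$$E_p(y)=\{z\in M_{\ell(y,p)}:\ |z-y|\le(p^{-1}+5p^{-2})\,r(y)\}.$$
For a set $Y$, put $E_p(Y)=\bigcup_{y\in Y}E_p(y)$.

*Definition 6:* A **sweep** has integer parameters $J,j^*\ge1$ and starts from $Y_0=\{x_0\}$. For $j=0,\dots,J-1$, stage $j$ sets
$$p_j=(10+|j-j^*|)^2$$
and applies $E_{p_j}$ to $Y_j$ a total of $p_j$ times in succession, evaluating each resulting set. Call the last set $Z_j$. A **plain sweep** takes $j^*=J$ and $Y_{j+1}=Z_j$.

### D. Pruning

*Definition 7:* A **pruned sweep of level $\ell$** takes
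$$j^*=\Big\lceil \frac J2+\frac{n\ell\log2}{2\alpha}\Big\rceil,\qquad \varepsilon_\ell=\sqrt n\,2^{-\ell}.$$
At the end of stage $j$, let $S$ be the set of all points evaluated so far, and put
$$\bar r(x)=\min_{y\in S}\{r(y)+\lambda|x-y|\},\qquad G=\{g\in M_\ell:\operatorname{dist}(g,S)>2\varepsilon_\ell\}.$$
Let $\bar\tau$ be the safe distance defined by $\bar r$. The next frontier is
$$Y_{j+1}=\{z\in Z_j:\ \bar\tau(z,g)\le J-j+1/\lambda\text{ for some }g\in G\}.\tag{3}$$

The function $\bar r$ is $\lambda$-Lipschitz, is at least $r$, and equals $r$ on $S$. In particular, $\bar\tau\le\tau$. Computing (3) takes no evaluations.

### E. Exploitation

Let $P$ be the known safe region when exploration ends. Divide $B$ into $q^n$ equal closed cubes, where $q=\lfloor(N/(2n+2))^{1/n}\rfloor$.

For each cube $Q$ that meets $P$, choose a simplex of largest volume with vertices in $P\cap Q$, measuring volume in the affine hull of $P\cap Q$. This is the classical Fekete choice of interpolation nodes. Evaluate the vertices, and minimize the affine interpolant of $f$ over $P\cap Q$. Return the minimizer with the least interpolated value over all cubes.

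**Algorithm 1**

1. **Input:** $x_0$, $\bar L$ and $N\ge2n+2$. The pruned version also takes $T$ and $\lambda$.
2. Evaluate $x_0$. If $r(x_0)\ge\sqrt n$, go to line 4.
3. Run one of the following, stopping when $\lfloor N/2\rfloor$ further evaluations have been spent.
   - *Plain version:* plain sweeps with $J=1,2,\dots$
   - *Pruned version:* pruned sweeps with $J=\lceil T\rceil$ and $\ell=0,1,\dots$
4. Run the exploitation step and return its point $\hat x$.

## IV. Convergence Analysis

*Lemma 1:* Let $r$ be $\lambda$-Lipschitz on $B$ or on $\mathbb R^n$, and let $r(x)>0$.

(i) If $\tau(x,y)\le s$, then $e^{-\lambda s}\le r(y)/r(x)\le e^{\lambda s}$ and $|x-y|\le(e^{\lambda s}-1)r(x)/\lambda$.

(ii) If $|x-y|\le a\,r(x)$ and $\lambda a<1$, then $\tau(x,y)\le-\lambda^{-1}\log(1-\lambda a)$.

(iii) Closed $\tau$-balls are compact, points at finite distance are joined by shortest curves, and (2) holds.

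*Proof:* Along a curve parametrized by safe length, $|\dot\gamma|=r$ and $|\dot r|\le\lambda r$ almost everywhere. Integration gives (i). For (ii), integrate the bound $r(z)\ge r(x)-\lambda|z-x|$ along the segment.

By (i), the curves on $[0,s]$ that start at $x$ and satisfy $|\dot\gamma|\le r(\gamma)$ are uniformly Lipschitz and stay away from $\{r\le0\}$. This class is closed under uniform limits, so the Arzelà–Ascoli theorem gives compactness and shortest curves.

Finally, $2^\lambda-1\le\lambda$, so by (i) a curve of safe length $\log2$ ends within the safe radius of its starting point. This gives the first inclusion in (2). The second follows from (ii) with $a=1$. ∎

The next theorem is the key estimate. It has the form of Bishop's volume comparison, but makes no curvature assumption. The discrete construction in its proof resembles Moreau's catching-up scheme [14], run backward.

**Theorem 1:** Let $d:\mathbb R^n\to\mathbb R$ be 1-Lipschitz with $d(x_0)>0$. Let $u$ be the distance from $x_0$ in the metric $|dx|/d(x)$ on $\{d>0\}$. For every $t>0$ there is a map $\theta$ from $\Sigma_t=\{u=t\}$ to the unit sphere $\mathbb S^{n-1}$ such that
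$$|x-y|\le(e^t-1)\sqrt{d(x)d(y)}\;|\theta(x)-\theta(y)|\qquad(x,y\in\Sigma_t).\tag{4}$$
Moreover, if $\omega$ is the area of $\mathbb S^{n-1}$, then for every $K>0$,
$$\int_{\{u\le K\}}\frac{dx}{d(x)^n}\le\omega\int_0^K(e^t-1)^{n-1}\,dt.\tag{5}$$
Equality holds in (5) for $d(x)=1-|x-x_0|$.

*Proof:* By translation and scaling, assume that $x_0=0$ and $d(0)=1$. For a ball $D$, let $aD$ be the concentric ball with $a$ times the radius.

*Step 1: Balls along shortest curves.* Fix finitely many points $z_i\in\Sigma_t$. Join $0$ to $z_i$ by a shortest curve $\gamma_i:[0,t]\to\mathbb R^n$ with $|\dot\gamma_i|=d(\gamma_i)$, and put
$$w_i(s)=s+\log d(\gamma_i(s)).$$
By Lemma 1(i), $w_i$ is continuous and nondecreasing, with $w_i(0)=0$ and $w_i(t)\le2t$. Let $D_i(s)$ be the closed ball with center $\gamma_i(s)$ and radius
$$\rho_i(s)=(1-e^{s-t})\,d(\gamma_i(s))=e^{w_i(s)}(e^{-s}-e^{-t})\le e^t.$$
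By Lemma 1(ii), $u<t$ in the interior of $D_i(s)$. Thus none of these interiors meets $\Sigma_t$.

For $s\le s'$,
$$|\gamma_i(s')-\gamma_i(s)|\le\int_s^{s'}e^{w_i(\sigma)-\sigma}\,d\sigma\le e^{w_i(s')}(e^{-s}-e^{-s'}).$$
Adding $\rho_i(s')$ to both sides shows that
$$D_i(s')\subset e^{w_i(s')-w_i(s)}D_i(s).\tag{6}$$

*Step 2: Pulling the points back.* We use the value of $w_i$ as a common clock for all the curves. Fix $h\in(0,1)$ and let $m_i=\lfloor w_i(t)/h\rfloor$. For $0\le j\le m_i$, let $s_{ij}$ be the first time at which $w_i=jh$.

Let $\mathcal D_j$ be the finite family of all balls $D_i(s_{il})$ with $l\le\min(j,m_i)$. Let $F_j$ be their union and $O_j$ the union of their interiors. The family $\mathcal D_0$ consists of one ball, with center $0$ and radius $1-e^{-t}$. By (6), each ball of $\mathcal D_{j+1}$ lies in $e^hD$ for some $D\in\mathcal D_j$. Since $D_i(t)=\{z_i\}$, also $z_i\in e^hD$ for some $D\in\mathcal D_{m_i}$.

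Put $y_{ij}=z_i$ for $j>m_i$. We define $y_{ij}\in F_j\setminus O_j$ for $j=m_i,\dots,0$ by downward induction. By the preceding observations, $y_{i,j+1}$ lies outside $O_j$ and inside $e^hD$ for some $D\in\mathcal D_j$. Let $o$ and $\rho$ be the center and radius of $D$. Take $y_{ij}$ to be the first point of $F_j$ on the segment from $y_{i,j+1}$ to $o$. This point is either $y_{i,j+1}$ or a limit of points outside $F_j$. In both cases it is outside the open set $O_j$.

Write $v_{ij}=y_{i,j+1}-y_{ij}$. For $j\le m_i$ we have $\rho\le|y_{ij}-o|\le|y_{i,j+1}-o|\le e^h\rho$, and hence
$$v_{ij}=a\,(y_{ij}-o)\quad\text{for some }a\in[0,e^h-1].$$
In particular $|v_{ij}|=O(h)$, where implied constants in this proof depend only on $t$. Every $x\notin O_j$ satisfies $|x-o|\ge\rho$, so
$$\begin{aligned}2v_{ij}\cdot(y_{ij}-x)&=a\big(|y_{ij}-x|^2+|y_{ij}-o|^2-|x-o|^2\big)\\&\le(e^h-1)\,|y_{ij}-x|^2+O(h^2).\end{aligned}\tag{7}$$

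*Step 3: Comparing two points.* Fix $i$ and $i'$. For every $j$, both $y_{ij}$ and $y_{i'j}$ lie outside $O_j$. Let $\nu_j\in\{0,1,2\}$ count how many of the inequalities $j\le m_i$ and $j\le m_{i'}$ hold. Expand the square and apply (7) to each point that moves. Since $1+\nu_j(e^h-1)\le e^{\nu_jh}$, this gives
$$|y_{i,j+1}-y_{i',j+1}|^2\le e^{\nu_jh}\,|y_{ij}-y_{i'j}|^2+O(h^2).$$
There are $O(1/h)$ indices with $\nu_j>0$, and $h\sum_j\nu_j\le w_i(t)+w_{i'}(t)+2h$. Iteration yields
$$|z_i-z_{i'}|^2\le e^{2t}d(z_i)\,d(z_{i'})\,|y_{i0}-y_{i'0}|^2+O(h).$$

All the $y_{i0}$ lie on the sphere of radius $1-e^{-t}$. Let $h\to0$ along a subsequence on which they converge, and set $\theta(z_i)=\lim y_{i0}/(1-e^{-t})$. This proves (4) on every finite subset of $\Sigma_t$. Each instance of (4) is a closed condition on the compact product space $(\mathbb S^{n-1})^{\Sigma_t}$, so one map satisfies them all.

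*Step 4: Volume.* Inequality (4) persists on the closure of $\{(\theta(x),x):x\in\Sigma_t\}$. This closure is therefore the graph of a Lipschitz map $\phi$ from a compact subset of $\mathbb S^{n-1}$ onto $\Sigma_t$.

For $b>1$, partition $\Sigma_t$ into the sets $A_j=\Sigma_t\cap\{b^j\le d<b^{j+1}\}$. On $\phi^{-1}(A_j)$, the map $\phi$ has Lipschitz constant at most $(e^t-1)b^{j+1}$. Thus
$$\int_{A_j}d^{1-n}\,d\mathcal H^{n-1}\le\big(b(e^t-1)\big)^{n-1}\,\mathcal H^{n-1}(\phi^{-1}(A_j)).$$
The preimages are disjoint Borel sets. Summing and letting $b\downarrow1$ gives
$$\int_{\Sigma_t}d^{1-n}\,d\mathcal H^{n-1}\le\omega(e^t-1)^{n-1}.$$

By Lemma 1(ii), $u$ is locally Lipschitz on the open set where it is finite. At a point of differentiability other than $0$, moving back along a shortest curve shows that $|\nabla u|\ge1/d$. The coarea formula [15] now gives
$$\int_{\{u\le K\}}d^{-n}\le\int_{\{u\le K\}}d^{1-n}|\nabla u|=\int_0^K\!\!\int_{\Sigma_t}d^{1-n}\,d\mathcal H^{n-1}\,dt,$$
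which proves (5). For $d=1-|x|$ we have $u=-\log(1-|x|)$, and polar coordinates give equality. ∎

*Lemma 2:* Let $\tilde r$ be $\lambda$-Lipschitz on $B$, and let $s\ge0$ and $0<\eta\le1$. Suppose that $Y$ lies in a ball of radius $s$ for the safe distance of $\tilde r$, and that
$$|y-y'|\ge\eta\min\{\tilde r(y),\tilde r(y')\}$$
for distinct $y,y'\in Y$. Then $\#Y\le C\eta^{-n}e^{\alpha s}$.

*Proof:* Extend $\tilde r$ to $\mathbb R^n$ with the same Lipschitz constant. This can only shorten safe distances. The Lipschitz property gives $\max\{\tilde r(y),\tilde r(y')\}\le2|y-y'|/\eta$, so the open Euclidean balls with centers $y\in Y$ and radii $\eta\tilde r(y)/4$ are disjoint.

Each of these balls contributes at least $c\eta^n$ to $\int\tilde r^{-n}$. By Lemma 1(ii), all of them lie in a ball of safe radius $s+1$. Apply (5) with $d=\tilde r/\lambda$ and $K=\lambda(s+1)$. ∎

*Lemma 3:* The expansions have the following properties.

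(i) Each $z\in E_p(y)$ is certified by $y$, and satisfies $r(y)/2\le r(z)\le2r(y)$ and $\tau(y,z)\le p^{-1}+7p^{-2}$.

(ii) Distinct $z,z'\in E_p(Y)$ satisfy $|z-z'|\ge\min\{r(z),r(z')\}/(4\sqrt n\,p^2)$.

(iii) If $|y-x|\le2p^{-2}r(y)$ and $\tau(x,x')\le1/p$, then some $z\in E_p(y)$ satisfies $|z-x'|\le p^{-2}r(z)$.

*Proof:* We use Lemma 1 with Lipschitz constant $1$. Part (i) follows because $a=p^{-1}+5p^{-2}$ satisfies $a<1/2$ and $-\log(1-a)\le a+a^2\le p^{-1}+7p^{-2}$.

For (ii), the bound $r\le2\sqrt n$ implies $\ell(y,p)\ge1$. By minimality, the mesh that produces $z\in E_p(y)$ has spacing greater than $r(y)/(2\sqrt n\,p^2)\ge r(z)/(4\sqrt n\,p^2)$. The meshes are nested, so $z$ and $z'$ both lie on the finer of their two meshes.

For (iii),
$$|x'-x|\le(e^{1/p}-1)(1+2p^{-2})\,r(y)\le(p^{-1}+2p^{-2})\,r(y).$$
A point $z\in M_{\ell(y,p)}$ nearest to $x'$ has $|z-x'|\le p^{-2}r(y)/2$. The triangle inequality puts $z$ in $E_p(y)$, and (i) completes the proof. ∎

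*Lemma 4:* Every sweep is safe and uses at most $Ce^{\alpha j^*}$ evaluations. A plain sweep certifies $U_J$. After a pruned sweep of level $\ell$, each point of $U_J$ is either certified or within $3\varepsilon_\ell$ of an evaluated point.

*Proof:* Lemma 3(i) gives safety, and shows that $r>0$ at all evaluated points.

*Cost.* Stage $j$ adds at most $1+7/p_j$ to the safe distance from $x_0$. Since $\sum_j7/p_j\le14\sum_{i\ge10}i^{-2}<2$, we have $Z_j\subset U_{j+3}$. Lemmas 2 and 3(ii) give
$$\#Y_{j+1}\le Cp_j^{2n}e^{\alpha j}.$$

In a pruned sweep, we also apply Lemma 2 to the current $\bar r$ around each $g\in G$. The separation hypothesis holds because $\bar r=r$ on $Z_j$. As $\#G\le C2^{n\ell}$, rule (3) gives
$$\#Y_{j+1}\le Cp_j^{2n}\,2^{n\ell}e^{\alpha(J-j)}\le Cp_j^{2n}e^{\alpha(2j^*-j)}.$$
Consecutive values of $p_j^2$ differ by a factor of at most $(1.1)^4<2$. Hence, for either kind of sweep and $0\le j\le J$,
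$$\#Y_j\le Cp_j^{2n}e^{\alpha(j^*-|j-j^*|)}.$$

During stage $j$, the descendants of one point of $Y_j$ stay within safe distance $2$ of it. By Lemmas 2 and 3(ii), there are at most $Cp_j^{2n}$ of them in each of the $p_j$ expansions. The total cost is therefore at most
$$Ce^{\alpha j^*}\sum_{i\in\mathbb Z}(10+|i|)^{8n+2}e^{-\alpha|i|}\le Ce^{\alpha j^*}.$$

*Coverage.* Let $x\in U_J$. Choose a curve $\gamma:[0,J]\to B$ from $x_0$ to $x$ that is 1-Lipschitz for $\tau$. Suppose that some $y\in Y_j$ satisfies $|y-\gamma(j)|\le2p_j^{-2}r(y)$, as is true for $j=0$. Applying Lemma 3(iii) $p_j$ times gives $z\in Z_j$ with
$$|z-\gamma(j+1)|\le p_j^{-2}r(z)\le2p_{j+1}^{-2}r(z).$$
In a plain sweep the induction continues, and the last such $z$ certifies $x$.

In a pruned sweep, suppose that no evaluated point ever comes within $3\varepsilon_\ell$ of $x$. A point $g\in M_\ell$ nearest to $x$ has $|g-x|\le\varepsilon_\ell$, and so belongs to $G$ at every stage. On the segment $[x,g]$ we have $\bar r\ge\lambda\operatorname{dist}(\cdot,S)\ge\lambda\varepsilon_\ell$, so $\bar\tau(x,g)\le1/\lambda$. Therefore
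$$\bar\tau(z,g)\le\tau(z,\gamma(j+1))+(J-j-1)+1/\lambda\le J-j+1/\lambda.$$
Thus $z$ survives (3) at every stage, and $x$ is certified. ∎

**Theorem 2:** Under the assumptions of Section III-A, both versions of Algorithm 1 are deterministic safe methods with budget $N$.

(a) For every $T\ge1$ with $N\ge C\Lambda$, the plain version certifies $U_T$ and has regret at most $CHN^{-2/n}$. It does not need to know $T$, $\lambda$ or $H$.

(b) The pruned version, given $T$ and $\lambda$, has regret at most $C(\Lambda/N^2)^{1/n}+CHN^{-2/n}$.

*Proof:* Exploitation evaluates at most $(n+1)q^n\le N/2$ points, all in $P$. By maximality of the simplex and Cramer's rule, the barycentric coordinates of every $x\in P\cap Q$ have absolute value at most $1$. Taylor expansion at $x$ then bounds the interpolation error by $n(n+1)H/(2q^2)$. Hence
$$f(\hat x)\le\min_Pf+CHN^{-2/n}.\tag{8}$$
If exploration is skipped, then $P=B$ and both claims follow.

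For (a), Lemma 4 shows that the sweeps with $J\le\lceil T\rceil$ cost at most $C\Lambda$ in total. They are all completed under the stated condition on $N$, and then $U_T\subset P$.

For (b), the sweeps of levels $0,\dots,\ell$ cost at most $C2^{n\ell/2}\sqrt\Lambda$ in total. If none is completed, then $N\le C\sqrt\Lambda$, and the claim holds because the regret never exceeds $\sqrt n$. Otherwise let $\ell$ be the last completed level. Level $\ell+1$ did not fit in the budget, so $2^{-\ell}\le C(\Lambda/N^2)^{1/n}$. Lemma 4 and $|\nabla f|\le1$ give $\min_Pf\le\min_{U_T}f+3\varepsilon_\ell$. Now apply (8). ∎

## V. Worst-case test problems

Both examples have one constraint, the objective $f(x)=x_n$, and the initial point $x_0=(\frac12,\dots,\frac12,1)$. Their safe regions are compact and connected, as [1] requires.

### A. A gate in a flat wall

Let $b\in B$ satisfy $b_n=\frac12$, and let $0<\delta\le\beta\le\frac12$. Put $o=b-\beta e_n$, where $e_n$ is the last coordinate vector, and define
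$$r_b(x)=\lambda\max\Big\{x_n-\tfrac12,\ \ \delta-|x-b|,\ \ \beta-|x-o|\Big\},\qquad\psi=\bar L\,r_b.\tag{9}$$
This function $r_b$ is $\lambda$-Lipschitz. The safe region consists of the upper half of the box, a *gate* of radius $\delta$ around $b$, and a *pocket* of radius $\beta$ around $o$. It is star-shaped about $b$.

To reach $o$, move along the top face to the point above $b$, and then descend. On the top face, $r_b\ge\lambda/2$. On the descent, $r_b\ge\lambda\max\{|x_n-\frac12|,\delta/2\}$. Hence
$$\lambda\,\tau(x_0,o)\le\sqrt n+\log\frac1\delta+2+\log\frac{2\beta}\delta\le\log\frac{A\beta}{\delta^2},\qquad A=e^{\sqrt n+3}.\tag{10}$$

**Theorem 3:** Consider any safe method, possibly randomized, with budget $N\ge1$. It may know $f$, $\lambda$ and the horizon.

(a) If $N\le c\Lambda$, there is a problem of the form (9) on which, with probability at least $3/4$, every certified point has regret at least
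$$c\min\big\{1,\ (\Lambda/N^2)^{1/(n-1)}\big\}.$$

(b) If $\lambda<1$ and $N\le c(1-\lambda)^{-(n-1)k}$, there is a problem of the form (9) on which, with probability at least $3/4$, some point of $R_k$ has a smaller objective value than every certified point.

*Proof:* Put $M=\lceil(4N)^{1/(n-1)}\rceil$ and $\delta=1/(2M)$, so that $\delta\ge N^{-1/(n-1)}/16$. Divide the wall $B\cap\{x_n=\frac12\}$ into $M^{n-1}\ge4N$ equal cubes, and let $b$ range over their centers. The open gates are disjoint and do not contain $x_0$.

Run the method on the reference problem $r=\lambda(x_n-\frac12)$, with its random choices fixed. All evaluated and certified points lie in the upper half of the box. There, $r_b=r$ outside the open gate at $b$, because the third term in (9) is at most $\frac12-x_n$.

At most $N$ open gates contain an evaluated point. For every other $b$, the run on $r_b$ is identical to the reference run. Now fix $\beta$ and average over the random choices. For some $b$, with probability at least $3/4$, every certified point $x$ satisfies
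$$f(x)\ge\tfrac12=f(o)+\beta.$$

For (a), take $\beta=\min\{\frac12,\delta^2e^{\lambda T}/A\}$. For small $c$, the condition $N\le c\Lambda$ gives $\delta\ge Ae^{-\lambda T}$, so $\beta\ge\delta$. By (10), $o\in U_T$. The lower bound on $\delta$ gives the stated regret.

For (b), take $\beta=\delta$ and follow the same path in safe steps. The horizontal part takes at most $\lceil\sqrt n/\lambda\rceil$ steps. Each downward step can multiply the height above the wall by $1-\lambda$. From height $\delta$, another $\lceil4/\lambda\rceil$ steps reach $o$. Thus $o\in R_k$ whenever
$$k\ge\frac{\log(1/\delta)}{-\log(1-\lambda)}+C,$$
and this follows from the hypothesis on $N$ when $c$ is small. ∎

**Corollary 1:** Fix $n\ge2$, $\lambda$ and $H$. For each task below, consider the least budget with which some safe method succeeds with probability at least $1/2$ on every problem of Section III-A. The following orders hold as $T\to\infty$ or $k\to\infty$.

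1. Certifying $U_T$ takes $\Theta(e^{(n-1)\lambda T})$ evaluations. So does attaining regret at most zero for affine objectives.
2. For each fixed $\varepsilon\in(0,c)$, attaining regret at most $\varepsilon$ takes $\Theta(e^{(n-1)\lambda T/2})$ evaluations. The constants may depend on $\varepsilon$ and $H$.
3. If $\lambda<1$, the two tasks in item 1, with $R_k$ in place of $U_T$, take $\Theta((1-\lambda)^{-(n-1)k})$ evaluations.

*Proof:* Item 1 follows from Theorems 2(a) and 3(a), with $H=0$ for affine objectives. Item 2 follows from Theorem 2(b) and from Theorem 3(a) with $N\le\sqrt\Lambda$. Item 3 follows from Theorems 2(a) and 3(b) and the second inclusion in (2). ∎

### B. A plateau beside the gate

Call a safe method **mesh-exhaustive** if it starts at a fixed level, evaluates only on its current mesh, and obeys the following rule. It passes from $M_\ell$ to $M_{\ell+1}$ only after certifying every point reachable from $x_0$ by safe steps within $M_\ell$.

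This idealizes the exploration phase of [1]. The implemented S-DOGS uses an interpolant and a tolerance and may leave a mesh earlier, so the next statement concerns the idealization only.

*Proposition 1:* For large $T$, every mesh-exhaustive method needs, in the worst case, at least $ce^{n\lambda T}$ evaluations to certify $U_T$. It needs at least $ce^{n\lambda T/2}$ to attain regret below $1/16$.

*Proof:* Take $\ell$ above the starting level and large enough that $\sigma=2^{-\ell}/\lambda\le1/16$. In (9), let $b=(\frac34,\frac12,\dots,\frac12)$, $\delta=2^{-\ell-1}$ and $\beta\in\{2\delta,\frac14\}$. Add a plateau by setting
$$Q=\{x\in B:\ x_1\le\tfrac14,\ x_n\ge\tfrac38\},\qquad r=\max\{r_b,\ \lambda(\sigma-\operatorname{dist}(\cdot,Q))\}.$$
Let $W$ be the union of the upper half of the box, the closed gate, and the closed $\sigma$-neighborhood of $Q$.

No point of $M_\ell\cap W$ lies in the open pocket. At such a point, $r$ is therefore attained by the wall, gate or plateau term, and the ball that it certifies lies in the corresponding part of $W$. By induction, the known safe region stays in $W$ until the method leaves level $\ell$. Until then $o$ is uncertified. If $\beta=\frac14$, every certified point also has $f\ge\frac5{16}=f(o)+\frac1{16}$.

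On $Q$ and on the top face, $r\ge2^{-\ell}$. Hence all of $M_\ell\cap Q$ must be certified before the method leaves level $\ell$. At least $c2^{n\ell}$ of these points have $x_n\le\frac7{16}$. They can be certified only from points where the plateau term attains the maximum, and there $r\le2^{-\ell}$. One evaluation thus certifies at most $2n+1$ of them, so leaving level $\ell$ takes at least $c2^{n\ell}$ evaluations.

Since $r\ge r_b$, estimate (10) still holds. Choose the largest $\ell$ for which it guarantees $o\in U_T$. This gives $2^\ell\ge ce^{\lambda T}$ when $\beta=2\delta$, and $2^\ell\ge ce^{\lambda T/2}$ when $\beta=\frac14$. ∎

## VI. Conclusions and Future Work

Under the safety rule of S-DOGS, the optimal worst-case cost of certifying everything within safe distance $T$ is of order $e^{(n-1)\lambda T}$. The cost of optimizing to a fixed small tolerance is its square root. No surrogate, mesh or randomization improves either order. By Theorem 1, a flat wall with one gate is already a worst case up to constants, however irregular the safe region is allowed to be.

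Two questions remain. First, for $\sqrt\Lambda\ll N\ll\Lambda$, our bounds on the regret are $(\Lambda/N^2)^{1/(n-1)}$ from below and $(\Lambda/N^2)^{1/n}$ from above, so the joint dependence on horizon and tolerance is not settled. Second, we have counted only evaluations, and the constants of Algorithm 1 are very large. A practical surrogate-based method with the same orders is still to be found.
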